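\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\K}{\mathcal K}
\newcommand{\bpsi}{\overline{\psi}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Power Theorems for Interpoint Distance Based
Permutation Tests in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorems of Zhu and Shao on the
power of interpoint distance based permutation tests in high dimension, with
low or medium sample size. It rests on two properties of the permutation
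weights, one fourth moment identity, and the moments of the permutation
$p$-value. The proof yields the exact limiting power, and shows that the
original statements need correction. In particular, for growing samples of
unequal size, the limiting power under equal marginal distributions can exceed
the level. We determine exactly when it does. The tests remain inconsistent in
this case.

\medskip\noindent
\emph{Keywords:} energy distance, high dimension, permutation test, limiting power.
\end{abstract}

\section{Introduction}

Deciding whether two data sets come from the same population is a basic task in
statistics and machine learning. Given independent samples $X_1,\dots,X_n\sim F$
and $Y_1,\dots,Y_m\sim G$ in $\mathbb R^p$, one tests
\[
H_0:F=G\quad\text{versus}\quad H_A:F\ne G .
\]
The energy distance \cite{SR04} and the maximum mean discrepancy \cite{Gretton}
do so by comparing distances between the samples with distances within them.
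Both are usually calibrated by permutation.

Zhu and Shao \cite{ZS} analyzed these permutation tests as $p\to\infty$, in the
low sample size setting (HDLSS: $n,m$ fixed) and the medium sample size setting
(HDMSS: $n,m\to\infty$ with $n/m$ fixed). Their main results, Theorems 3.2 and
3.5, say that the tests detect a difference in the limiting interpoint distances,
and have little or no power when the marginal distributions agree. (We follow
the text and numbering of the arXiv version.) The proof goes through six lemmas.
It uses a martingale Berry--Esseen theorem, a sixfold sum of covariances,
polynomials in a hypergeometric variable, mixed moments of random weights, and
Hoeffding's criterion for randomization distributions. Related work
\cite{CZ,GS,YZ} treats studentized or standardized statistics, and we know of no
other proof of the permutation theorems.

We prove both theorems from four observations.
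\begin{itemize}
\item[(i)] The weights of every permuted statistic have zero row sums. The
linear terms therefore cancel identically, for all permutations and in both
settings.
\item[(ii)] One fourth moment identity shows that each martingale difference
has an almost deterministic conditional variance. Normality then follows by
multiplying characteristic functions, with no martingale limit theorem.
\item[(iii)] To leading order the weights have rank one. Every variance and
covariance is thus a value of a single quadratic form in two variables.
\item[(iv)] The power of the exact test and of all its Monte Carlo versions
depends only on the law of the permutation $p$-value. Critical values never have
to be studied.
\end{itemize}
The only limit theorems that we quote are L\'evy's continuity theorem, the
continuous mapping theorem and the method of moments on $[0,1]$.

The theorems of \cite{ZS} are not true exactly as printed. We prove them under
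the original hypotheses with three amendments, each forced by a counterexample.
\begin{itemize}
\item[1.] The HDMSS claim that the limiting power is at most the level $\alpha$
can fail if $n\ne m$, even for the energy distance (Example \ref{ex:main}).
We find the limit, and with it the exact range in which the claim holds.
\item[2.] The HDLSS consistency condition has $1-\alpha$ where $\alpha$ is
needed (Remark \ref{rem:low}).
\item[3.] The results on local alternatives need the Gaussian limit to be
nonzero, which \cite{ZS} uses without stating it (Example \ref{ex:deg}).
\end{itemize}

Several ingredients are borrowed. The weight representation, the Taylor
expansion, the double centered kernel and its martingale structure are used in
\cite{ZS}. The cancellation in (i) is familiar from $\mathcal U$-centering
\cite{SR14}. The normal limit in (ii) is of the type due to Hall \cite{Hall} and
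de Jong \cite{dJ}, and our telescoping is Lindeberg's \cite{Lindeberg}; Wang and
Xu \cite{WX} apply Lindeberg's principle to a different randomization test.
Working with several independent permutations goes back to Hoeffding
\cite{Hoeffding}; see also \cite{BK}. Formula \eqref{eq:power} for Monte Carlo
tests is classical \cite{Dwass,Jockel}, and our treatment of ties under HDLSS
is that of Canay, Romano and Shaikh \cite{CRS}. The first amendment is the
analogue of a known effect for the difference of two means \cite{Romano,CR}.

\subsection{Notation}
Let $n,m\ge2$, $N=n+m$, $\rho=n/m$ and
$(Z_1,\dots,Z_N)=(X_1,\dots,X_n,Y_1,\dots,Y_m)$. The vectors $X,X'\sim F$ and
$Y,Y'\sim G$ are independent. The pairs $i<j$ fall into three \emph{blocks}:
within the first sample, within the second, and across the samples. For a triple
such as $v_x,v_y,v_{xy}$, we write $v_{ij}$ for the member that belongs to the
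block of $(i,j)$. Limits are taken as $p\to\infty$, constants $C$ do not depend
on $p$, and $\Phi$ is the standard normal distribution function.

\section{Interpoint Distance Based Statistics}

We consider the dissimilarities
\[
k(X,Y)=\varphi\big(\bpsi(X,Y)\big),\qquad
\bpsi(X,Y)=\frac1p\sum_{u=1}^p\psi(x_u,y_u),
\]
where $\psi\ge0$ is symmetric and $\varphi$ is $C^2$ on $(0,\infty)$. There are
four standard choices. With $\psi(x,y)=(x-y)^2$, the functions
$\varphi(t)=\sqrt t$, $-\exp(-t/2\gamma^2)$ and $-\exp(-\sqrt t/\gamma)$ give
the $L^2$-norm and the Gaussian and Laplacian kernels. With $\psi(x,y)=|x-y|$
and $\varphi(t)=t$ we get the $L^1$-norm. The test statistic is
\[
\mathrm{ED}_n^k=\frac2{nm}\sum_{i,j}k(X_i,Y_j)
-\frac2{n(n-1)}\sum_{i<j}k(X_i,X_j)-\frac2{m(m-1)}\sum_{i<j}k(Y_i,Y_j).
\]

\section{Power Analysis for the Permutation Test}

A permutation affects the statistic only through the set
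$A\subset\{1,\dots,N\}$ of the $n$ indices that it assigns to the first sample.
We call $A$ a \emph{split}. For an array $(c_{ij})_{i<j}$, put
\[
\Pi_A[c_{ij}]=\sum_{i<j}\Pi_{ij}(A)\,c_{ij},\qquad
\Pi_{ij}(A)=\begin{cases}
-2/(n(n-1)),& i,j\in A,\\
-2/(m(m-1)),& i,j\notin A,\\
2/(nm),&\text{otherwise.}
\end{cases}
\]
The permuted statistic is $T(A)=\Pi_A[k(Z_i,Z_j)]$, and $\mathrm{ED}_n^k=T(A_0)$
for $A_0=\{1,\dots,n\}$. We have $\sum_{j\ne i}\Pi_{ij}(A)=0$ for each $i$, and
$|\Pi_{ij}(A)|\le C/N^2$. Hence, for all splits $A$ and all numbers $h_i,c_{ij}$,
\begin{equation}\label{eq:weights}
\Pi_A[h_i+h_j]=0,\qquad
\big|\Pi_A[c_{ij}]\big|\le\frac C{N^2}\sum_{i<j}|c_{ij}| .
\end{equation}

Fix $\alpha\in(0,1)$, and let $A_1,A_2,\dots$ be i.i.d.\ uniform splits,
independent of the data. The test rejects when $T(A_0)$ exceeds the
$(1-\alpha)$-quantile of a list of values. For the exact test, which we label
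$S=\infty$, the list consists of all $T(A)$. For the Monte Carlo test it is
$T(A_0),\dots,T(A_{S-1})$. Equivalently, the test rejects when at most a
fraction $\alpha$ of the list is $\ge T(A_0)$. We take $S\ge1/\alpha$, since
otherwise it never rejects, and denote its power by $\beta_S$.

The exact $p$-value is
\[
U=P\big(T(A_1)\ge T(A_0)\mid Z_1,\dots,Z_N\big).
\]
Given the data, the Monte Carlo test rejects when a $\mathrm{Binomial}(S-1,U)$
count is less than $\lfloor\alpha S\rfloor$. Therefore
\begin{equation}\label{eq:power}
\beta_S=P(U\le B_S),
\end{equation}
where $B_\infty=\alpha$ and, for finite $S$, $B_S$ is the
$\lfloor\alpha S\rfloor$-th smallest of $S-1$ i.i.d.\ uniform variables on
$[0,1]$, independent of the data. This beta variable has mean
$\lfloor\alpha S\rfloor/S\le\alpha$ and variance at most $1/S$, so
$B_S\pto\alpha$ as $S\to\infty$. It remains to find the limit law of $U$.

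\subsection{Local Alternatives}

For independent random vectors $Z,Z'$, define the double centered kernel
\[
\K(Z,Z')=\sqrt p\,\big\{\bpsi(Z,Z')-E[\bpsi(Z,Z')\mid Z]
-E[\bpsi(Z,Z')\mid Z']+E\bpsi(Z,Z')\big\}.
\]
It has mean zero given either argument. We write $K_{ij}=\K(Z_i,Z_j)$.

\begin{assumption}\label{a:lim}
The means of $\bpsi(X,X')$, $\bpsi(Y,Y')$, $\bpsi(X,Y)$ have finite limits
$e_x,e_y,e_{xy}$, near each of which $\varphi$ is $C^2$. The variances of
$\K(X,X')$, $\K(Y,Y')$, $\K(X,Y)$ have finite limits $v_x,v_y,v_{xy}$.
\end{assumption}

This is Assumption 1 of \cite{ZS}, where $\varphi$ is expanded at these points;
the smoothness is automatic if they are positive. Let
$L_{ij}=\bpsi(Z_i,Z_j)-e_{ij}$ and $\delta^2=\max_{i<j}EL_{ij}^2$.

\begin{assumption}\label{a:first}
$N^2\delta^2\to0$.
\end{assumption}
\begin{assumption}\label{a:second}
$N\sqrt p\,\delta^2\to0$.
\end{assumption}

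These are Assumptions 3 and 4 of \cite{ZS} under HDLSS, where the second implies
the first, and Assumptions 5 and 6 under HDMSS. Set
$\Delta=2\varphi(e_{xy})-\varphi(e_x)-\varphi(e_y)$ and
\[
D_x(X)=E[\bpsi(X,Y)-\bpsi(X,X')\mid X],\qquad
D_y(Y)=E[\bpsi(X,Y)-\bpsi(Y,Y')\mid Y].
\]
The three classes of alternatives are
\begin{align*}
H_{A_c}&:\quad \Delta>0;\\
H_{A_l}&:\quad e_x=e_y=e_{xy}=:e\ \text{ and }\
 E|D_x|+E|D_y|=o\big(1/\sqrt{nmp}\,\big);\\
H_{A_t}&:\quad H_{A_l}\ \text{ and }\ v_x=v_y=v_{xy}.
\end{align*}
They agree with those of \cite{ZS}, whose power theorems assume $\Delta\ge0$,
and whose further condition on $|E(D_x+D_y)|$ in $H_{A_l}$ is redundant.
Under $H_{A_l}$, the statements about power require
\begin{equation}\label{eq:nd}
\varphi'(e)\ne0\quad\text{and}\quad v_x+v_y+v_{xy}>0 .
\end{equation}
For the three Euclidean kernels this holds whenever $e>0$. Indeed, if $X$ has
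covariance matrix $\Sigma$, then
$E\K^2(X,X')=4\tr(\Sigma^2)/p\ge(2\tr\Sigma/p)^2\to e^2$.

The following reduction serves both settings. All proofs are in the appendix.

\begin{proposition}\label{prop}
Let Assumptions \ref{a:lim} and \ref{a:first} hold, and put
$f(A)=\frac12\sum_{i\le n<j}\Pi_{ij}(A)$.
\begin{itemize}
\item[(i)] $\max_A|T(A)-\Delta f(A)|\pto0$.
\item[(ii)] Under Assumption \ref{a:second} and $H_{A_l}$,
$\ \sqrt{nm}\,\max_A\big|\sqrt p\,T(A)-\varphi'(e)\Pi_A[K_{ij}]\big|\pto0$.
\end{itemize}
\end{proposition}

\subsection{High Dimension, Low Sample Size (HDLSS)}

Here $n$ and $m$ are fixed. The next condition is Assumption 2 of \cite{ZS}.

\begin{assumption}\label{a:low}
$(K_{ij})_{i<j}\dto(g_{ij})_{i<j}$, where the $g_{ij}$ are independent centered
normal variables with variances $v_{ij}$.
\end{assumption}

Let $V(A)=\Pi_A[g_{ij}]$, and let $U_V$ be the fraction of splits $A$ with
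$V(A)\ge V(A_0)$. Put $q=n!\,m!/N!$ if $n\ne m$, and $q=2(n!)^2/N!$ if $n=m$.

\begin{thm}\label{thm:low}
Let Assumptions \ref{a:lim} and \ref{a:first} hold, and fix $S\le\infty$.
\begin{itemize}
\item[1.] \textup{[\textbf{Consistency}]} Under $H_{A_c}$,
$\beta_S\to P(q\le B_S)$. Thus $\beta_\infty\to1$ if and only if $q\le\alpha$,
and for finite $S$,
\[
\lim\beta_S\ge1-\frac{S-1}{\lfloor\alpha S\rfloor}\,q .
\]
\item[2.] \textup{[\textbf{Power Limit}]} Under Assumptions \ref{a:second} and
\ref{a:low}, $H_{A_l}$ and \eqref{eq:nd}, $\beta_S\to P(U_V\le B_S)$. This is
the rejection probability of the same test with $V$ in place of $T$.
\item[3.] \textup{[\textbf{Trivial Power}]} Under $H_{A_t}$, the limit in
part 2 is at most $\alpha$.
\end{itemize}
\end{thm}

\begin{remark}\label{rem:low}
This is Theorem 3.2 of \cite{ZS}. There $V$ carries minus signs on the
within-sample $g_{ij}$, which does not change its law. The condition printed
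there for consistency is $q<1-\alpha$. But $U\ge q$ always, so the exact test
never rejects if $q>\alpha$; for instance, $n=m=2$ gives $q=1/3$.
\end{remark}

\subsection{High Dimension, Medium Sample Size (HDMSS)}

Now $n,m\to\infty$ with $\rho$ fixed. The next condition is Assumption 7 of
\cite{ZS}.

\begin{assumption}\label{a:med}
Whenever $\Lambda_1,\dots,\Lambda_4$ are independent, each with law $F$ or $G$,
the variables $\kappa_{ij}=\K(\Lambda_i,\Lambda_j)$ satisfy
\[
E\kappa_{12}^4=o(N^2),\qquad E\kappa_{12}^2\kappa_{13}^2=o(N),\qquad
E\kappa_{12}\kappa_{23}\kappa_{34}\kappa_{41}=o(1).
\]
\end{assumption}

Define the quadratic form
\[
Q(a,b)=\varphi'(e)^2\big(2\rho\,v_xa^2+4v_{xy}ab+2\rho^{-1}v_yb^2\big),
\]
and set $\sigma^2=Q(1,1)$ and $\sigma_0^2=Q(\rho^{-1},\rho)$. Then
\begin{equation}\label{eq:diff}
\sigma^2-\sigma_0^2=2\varphi'(e)^2(\rho-\rho^{-1})(v_x-v_y).
\end{equation}

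\begin{thm}\label{thm:joint}
Let Assumptions \ref{a:lim} and \ref{a:first} hold.
\begin{itemize}
\item[(i)] $T(A_0)\pto\Delta$ and $T(A_1)\pto0$.
\item[(ii)] Under Assumptions \ref{a:second} and \ref{a:med} and $H_{A_l}$, for
every fixed $r$,
\[
\sqrt{nmp}\,\big(T(A_0),T(A_1),\dots,T(A_r)\big)\dto
(\sigma_0\zeta_0,\sigma\zeta_1,\dots,\sigma\zeta_r),
\]
where $\zeta_0,\zeta_1,\dots$ are i.i.d.\ standard normal.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:med}
Let Assumptions \ref{a:lim} and \ref{a:first} hold, and let $S=\infty$ or
$S=S(p)\to\infty$.
\begin{itemize}
\item[1.] \textup{[\textbf{Consistency}]} Under $H_{A_c}$, $\beta_S\to1$.
\item[2.] \textup{[\textbf{Power Limit}]} Under Assumptions \ref{a:second} and
\ref{a:med}, $H_{A_l}$ and \eqref{eq:nd},
\[
\beta_S\to J(\alpha),\qquad\text{where }
J(u)=\Phi\Big(\frac\sigma{\sigma_0}\,\Phi^{-1}(u)\Big).
\]
\item[3.] \textup{[\textbf{Trivial Power}]} The limit in part 2 equals $\alpha$
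if $n=m$ or $v_x=v_y$, in particular under $H_{A_t}$. For $\alpha<1/2$ it is
always less than $1/2$, and it is at most $\alpha$ if and only if
\begin{equation}\label{eq:crit}
(\rho-1)(v_x-v_y)\ge0 .
\end{equation}
\end{itemize}
For fixed finite $S$, part 1 still holds and the limit in part 2 is $EJ(B_S)$.
This is at most $\alpha$ if $\sigma=\sigma_0$, or if $\alpha<1/2$ and
\eqref{eq:crit} holds.
\end{thm}

\begin{remark}
Theorem 3.5 of \cite{ZS} consists of part 1 and the claim
$\lim\beta_S\le\alpha$ on all of $H_{A_l}$. Its proof takes the limiting
variance of the unpermuted statistic to be $\sigma^2$. The correct value is
$\sigma_0^2$, as one also sees by putting $w=0$ in the variance formula of
\cite[Theorem 3.1]{ZS}.
\end{remark}

\begin{remark}
The distributional theorems of \cite{ZS} are obtained along the way. Their
polynomials $\mu_{n,w}$ and $\sigma^2_{n,w}$ are the sums $\Delta f(A)$ and
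$\varphi'(e)^2\sum_{i<j}\Pi_{ij}(A)^2v_{ij}$, expanded in $w=|A\setminus A_0|$.
So Proposition \ref{prop} gives their Theorem 3.1 when combined with Assumption
\ref{a:low}. It gives their Theorem 3.3 when combined with Lemma \ref{lem:clt}
along an arbitrary sequence of splits, since $nm\sigma_{n,w}^2$ is bounded away
from $0$ and $\infty$ under \eqref{eq:nd}. Their Theorem 3.4 is contained in
Theorem \ref{thm:joint}.
\end{remark}

\section{Examples}

The first example shows that \eqref{eq:crit} can fail for all four standard
kernels.

\begin{example}\label{ex:main}
Let $X$ have i.i.d.\ Bernoulli$(1/2)$ coordinates. Fix an integer $b\ge2$, and
form $Y$ by repeating each term of an i.i.d.\ Bernoulli$(1/2)$ sequence $b$
times and keeping the first $p$ entries. Let $N\to\infty$ with $N=o(\sqrt p)$.
For either standard $\psi$, writing $\tilde Z=2Z-\mathbf 1$, we have
\[
\bpsi(Z_i,Z_j)=\frac12+\frac{K_{ij}}{\sqrt p},\qquad
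K_{ij}=-\frac{\tilde Z_i^T\tilde Z_j}{2\sqrt p}.
\]
Hence $e=1/2$, $D_x=D_y=0$, $\delta^2=O(1/p)$, $v_x=v_{xy}=1/4$ and $v_y=b/4$.
The inner product is a sum of at most $p$ independent centered terms bounded by
$b$, so the first two moments in Assumption \ref{a:med} are bounded. The third
is $\tr(\Sigma_1\Sigma_2\Sigma_3\Sigma_4)/(16p^2)=O(1/p)$, because the
covariance matrix $\Sigma_i$ of $\tilde\Lambda_i$ has norm at most $b$. Thus
Theorem \ref{thm:med} applies, with
\[
\frac{\sigma^2}{\sigma_0^2}=\frac{\rho+2+b/\rho}{1/\rho+2+b\rho}.
\]
The case $b=2$, $\rho=7/3$ occurs in Example 4.4(i) of \cite{ZS}. The ratio is
then $109/149$, and the limiting power at level $0.05$ is about $0.080$. For
$b=\rho^2\to\infty$ the ratio tends to $0$, so the bound $1/2$ in Theorem
\ref{thm:med} is sharp.
\end{example}

The second example shows that neither half of \eqref{eq:nd} can be dropped.

\begin{example}\label{ex:deg}
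Suppose that $q\le\alpha<1/2$.
\begin{itemize}
\item[(i)] Take $\psi(x,y)=1+|x-y|$, $\varphi(t)=t$, $X=0$,
$Y=p^{-2}\mathbf 1$ and $N=o(p)$. Then $\K=0$ and $\delta=D_x=D_y=p^{-2}$, so
$H_{A_t}$ and the assumptions of either setting hold. But $T(A)=2p^{-2}f(A)$,
so $U=q$ (see Section \ref{sec:lowproof}) and $\beta_\infty=1$.
\item[(ii)] Take $\psi(x,y)=(x-y)^2$, $\varphi(t)=-(t-2)^2$ and fixed $n>m=2$.
Let $X$ consist of i.i.d.\ random signs, and let
$Y=(1+\epsilon p^{-1/3})^{1/2}X''$ for an independent copy $X''$ and an
independent random sign $\epsilon$. Then Assumptions \ref{a:lim}--\ref{a:low}
and $H_{A_t}$ hold, with $e=2$ and $v_{ij}=4$. Setting $\epsilon_i=0$ for
$i\le n$, we have $L_{ij}=p^{-1/3}(\epsilon_i+\epsilon_j)+O_p(p^{-1/2})$. By
\eqref{eq:weights},
$p^{2/3}T(A)=-2\epsilon_{N-1}\epsilon_N\Pi_{N-1,N}(A)+o_p(1)$. When the two signs
agree, $A_0$ is the only maximizer of the leading term. Hence
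$\liminf\beta_\infty\ge1/2$.
\end{itemize}
\end{example}

\section{Discussion and Conclusion}

The main message of \cite{ZS} is confirmed: in both settings, and under
\eqref{eq:nd}, equal marginal distributions leave no signal in the limiting mean
of the statistic. Any power above the level comes from differences among
$v_x$, $v_y$ and $v_{xy}$. Under HDMSS, permuting the data interchanges $\rho$
and $1/\rho$ in the limiting variance. So at the usual levels the power exceeds
$\alpha$ exactly when the smaller sample has the larger kernel variance. It
would be of interest to extend the argument to data-dependent bandwidths, and to
sample sizes for which the quadratic Taylor term is no longer negligible.

\appendix
\section{Technical Details}

\subsection{Proof of Proposition \ref{prop}}

Let $M=\max_{i<j}|L_{ij}|$. Then $EM^2\le N^2\delta^2\to0$, so $M\pto0$.

(i) By continuity of $\varphi$, $\max_{i<j}|k(Z_i,Z_j)-\varphi(e_{ij})|\pto0$.
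With $h_i=\varphi(e_x)/2$ for $i\le n$ and $h_i=\varphi(e_y)/2$ for $i>n$,
\[
\varphi(e_{ij})=h_i+h_j+\tfrac12\Delta\,\mathbf 1\{i\le n<j\}.
\]
The claim follows from \eqref{eq:weights}.

(ii) This time let
$h_i=E[\bpsi(Z_i,Z_i')\mid Z_i]-\frac12E\bpsi(Z_i,Z_i')$, where $Z_i'$ is an
independent copy of $Z_i$. The definition of $\K$ gives
\[
\bpsi(Z_i,Z_j)=p^{-1/2}K_{ij}+h_i+h_j+R_{ij},
\]
where $R_{ij}=0$ within the samples and
$R_{ij}=D_x(Z_i)+D_y(Z_j)-\frac12E(D_x+D_y)$ for $i\le n<j$. For a small fixed
$\varepsilon>0$, Taylor's theorem gives
$|k(Z_i,Z_j)-\varphi(e)-\varphi'(e)L_{ij}|\le CL_{ij}^2$ on the event
$\{M\le\varepsilon\}$, whose probability tends to $1$. By \eqref{eq:weights},
$\Pi_A$ annihilates the constants and $h_i+h_j$. So on this event
\[
\max_A\big|T(A)-\varphi'(e)p^{-1/2}\Pi_A[K_{ij}]\big|
\le\frac C{N^2}\sum_{i<j}\big(|R_{ij}|+L_{ij}^2\big).
\]
The right side has mean $o(1/\sqrt{nmp}\,)$ by $H_{A_l}$ and Assumption
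\ref{a:second}. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{sec:lowproof}

Call a split \emph{trivial} if it is $A_0$ or, when $n=m$, $A_0^c$. Trivial
splits make up a fraction $q$ of all splits and have the same weights as $A_0$.
We claim that the weights of a nontrivial split $A$ differ from those of $A_0$
in each of the three blocks. If they agree in the cross block, then $A$
separates every cross pair, so it is trivial. If they agree within one sample,
then that sample lies entirely on one side of the split, and this side has the
same size as the sample; again $A$ is trivial.

1. Each weight is at most $2/(nm)$. So $f(A)<1=f(A_0)$ for nontrivial $A$, by
the claim. Proposition \ref{prop}(i) now gives $P(U=q)\to1$, and
$\beta_S\to P(q\le B_S)$ by \eqref{eq:power}. For finite $S$, Markov's
inequality gives
\[
P(B_S<q)=P\big(\mathrm{Binomial}(S-1,q)\ge\lfloor\alpha S\rfloor\big)
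\le(S-1)q/\lfloor\alpha S\rfloor .
\]

2. By Proposition \ref{prop}(ii), Assumption \ref{a:low} and the symmetry of
the normal law,
\[
\big(\sqrt p\,T(A)/|\varphi'(e)|\big)_A\dto\big(V(A)\big)_A .
\]
Some block has positive variance by \eqref{eq:nd}. So, by the claim,
$V(A)\ne V(A_0)$ almost surely for every nontrivial $A$. The trivial splits
contribute exactly $q$ to both $U$ and $U_V$. The continuous mapping theorem
therefore gives $U\dto U_V$. Both variables take values in a fixed finite set,
so $P(U\le B_S)\to P(U_V\le B_S)$.

3. Let $U_V(A)$ be the fraction of splits $A'$ with $V(A')\ge V(A)$. At most a
fraction $u$ of the splits satisfy $U_V(A)\le u$, as one sees by looking at the
one among them with the smallest $V(A)$. Under $H_{A_t}$ the $g_{ij}$ are
i.i.d., so by relabeling the indices all $U_V(A)$ have the law of $U_V$. Hence
$P(U_V\le u)\le u$, and $P(U_V\le B_S)\le EB_S\le\alpha$. \qed

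\subsection{Proof of Theorem \ref{thm:joint}}

Put $s_i(A)=\rho^{-1/2}$ for $i\in A$ and $s_i(A)=-\rho^{1/2}$ for $i\notin A$.
Uniformly in $A,i,j$,
\begin{equation}\label{eq:rank}
\Pi_{ij}(A)=-\frac2{nm}\,s_i(A)s_j(A)+O(N^{-3}).
\end{equation}
For a uniform split the $s_i$ are exchangeable, with $Es_i^2=1$ and
$\sum_is_i=0$. So $Es_is_j=-1/(N-1)$ for $i\ne j$, and
$E(\sum_ic_is_i)^2\le2\sum_ic_i^2$ for all constants $c_i$. Consequently, for
$l\ge1$,
\begin{equation}\label{eq:lln}
\frac1N\sum_ic_is_i(A_l)\pto0\quad
\text{if $(c_i)$ is uniformly bounded and independent of $A_l$.}
\end{equation}

(i) We have $f(A_0)=1$, while \eqref{eq:rank} and \eqref{eq:lln} give
\[
f(A_1)=-\frac1{nm}\sum_{i\le n}s_i(A_1)\sum_{j>n}s_j(A_1)+O(1/N)\pto0 .
\]
Now apply Proposition \ref{prop}(i).

(ii) We first treat deterministic weights.

\begin{lemma}\label{lem:clt}
Under Assumptions \ref{a:lim} and \ref{a:med}, uniformly over deterministic
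arrays with $|a_{ij}|\le C/N$,
\[
E\exp\Big(\mathrm i\sum_{i<j}a_{ij}K_{ij}\Big)
=\exp\Big(-\frac12\sum_{i<j}a_{ij}^2v_{ij}\Big)+o(1).
\]
\end{lemma}

\begin{proof}
For each $j$, let $\xi_j=\sum_{i=1}^{j-1}a_{ij}K_{ij}$, and let $E_j$ denote
expectation given $Z_1,\dots,Z_{j-1}$. Then $E_j\xi_j=0$ and
$\tau_j:=E\xi_j^2=\sum_{i=1}^{j-1}a_{ij}^2EK_{ij}^2=O(1/N)$. All estimates are
uniform in $j$ and in the array.

Fix $j$, and let $Z^*$ be either $Z_j$ or a copy of $Z_j$ independent of the
data. For $i<j$ put $\eta_i=a_{ij}\K(Z_i,Z_j)$ and
$\eta_i^*=a_{ij}\K(Z_i,Z^*)$. Given $(Z_j,Z^*)$, the pairs $(\eta_i,\eta_i^*)$
are independent and centered. Therefore
\begin{equation}\label{eq:four}
E\Big[\Big(\sum_i\eta_i\Big)^2\Big(\sum_i\eta_i^*\Big)^2\Big]
=\sum_iE\eta_i^2\eta_i^{*2}+\sum_{i\ne l}E\eta_i^2\eta_l^{*2}
+2\sum_{i\ne l}E\eta_i\eta_i^*\eta_l^*\eta_l .
\end{equation}
For $Z^*=Z_j$, the first two parts of Assumption \ref{a:med} turn this into
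\[
E\xi_j^4=N^{-4}\big\{N\,o(N^2)+N^2o(N)\big\}=o(1/N).
\]
So $E|\xi_j|^3\le(\tau_jE\xi_j^4)^{1/2}=o(1/N)$. For the independent copy, the
left side of \eqref{eq:four} is $E(E_j\xi_j^2)^2$. The middle sum is at most
$\tau_j^2$ by independence. The first and last sums are $o(N^{-2})$, by the
second and third parts of Assumption \ref{a:med} respectively. So
$\operatorname{var}(E_j\xi_j^2)=o(N^{-2})$.

Taylor's theorem now yields
\[
E\big|E_j\exp(\mathrm i\xi_j)-\exp(-\tau_j/2)\big|
\le E|E_j\xi_j^2-\tau_j|+E|\xi_j|^3+\tau_j^2=o(1/N).
\]
Thus $\chi_j=E\exp(\mathrm i(\xi_1+\dots+\xi_j))$ satisfies
$\chi_j=\exp(-\tau_j/2)\chi_{j-1}+o(1/N)$. Iterating gives
$\chi_N=\exp(-\sum_j\tau_j/2)+o(1)$. Finally,
$\sum_j\tau_j=\sum_{i<j}a_{ij}^2v_{ij}+o(1)$ by Assumption \ref{a:lim}.
\end{proof}

Next we compute the covariances. For $0\le l,l'\le r$, let $a$ and $b$ be the
averages of $s_i(A_l)s_i(A_{l'})$ over $i\le n$ and over $i>n$. Inserting
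\eqref{eq:rank} and summing over each block gives
\[
c_{ll'}:=\varphi'(e)^2\,nm\sum_{i<j}\Pi_{ij}(A_l)\Pi_{ij}(A_{l'})v_{ij}
=Q(a,b)+O(1/N).
\]
There are three cases.
\begin{itemize}
\item If $l=l'=0$, then $(a,b)=(\rho^{-1},\rho)$, so $c_{00}\to\sigma_0^2$.
\item If $l=l'\ge1$, then $(a,b)\pto(1,1)$ by \eqref{eq:lln}, because
$s_i^2=1+(\rho^{-1/2}-\rho^{1/2})s_i$. So $c_{ll}\pto\sigma^2$.
\item If $l\ne l'$, then $(a,b)\pto(0,0)$ by \eqref{eq:lln}, so $c_{ll'}\pto0$.
\end{itemize}
Fix real $t_0,\dots,t_r$. Conditionally on the splits, apply Lemma
\ref{lem:clt} to $a_{ij}=\varphi'(e)\sqrt{nm}\sum_lt_l\Pi_{ij}(A_l)$. By bounded
convergence,
\[
E\exp\Big(\mathrm i\,\varphi'(e)\sqrt{nm}\sum_{l=0}^rt_l\Pi_{A_l}[K_{ij}]\Big)
\to\exp\Big(-\frac{\sigma_0^2t_0^2}2-\frac{\sigma^2}2\sum_{l=1}^rt_l^2\Big).
\]
L\'evy's continuity theorem and Proposition \ref{prop}(ii) complete the proof.
\qed

\subsection{Proof of Theorem \ref{thm:med}}

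The random splits are independent given the data. So for every $r\ge1$,
\begin{equation}\label{eq:mom}
EU^r=P\big(T(A_l)\ge T(A_0)\text{ for }l=1,\dots,r\big).
\end{equation}

1. By Theorem \ref{thm:joint}(i), $EU\to0$. Since $B_S>0$ almost surely, and
$B_S\pto\alpha$ if $S\to\infty$, formula \eqref{eq:power} gives $\beta_S\to1$
in every case.

2. By \eqref{eq:nd}, $\sigma$ and $\sigma_0$ are positive. Theorem
\ref{thm:joint}(ii) and \eqref{eq:mom} give
\[
EU^r\to P(\sigma\zeta_l\ge\sigma_0\zeta_0\text{ for }l=1,\dots,r)
=E\big[\Phi(-\sigma_0\zeta_0/\sigma)^r\big].
\]
As $0\le U\le1$, it follows that $U\dto\Phi(-\sigma_0\zeta_0/\sigma)$. This
limit has the continuous distribution function $J$. By \eqref{eq:power},
$\beta_S\to EJ(B_S)$ for fixed $S\le\infty$, and $\beta_S\to J(\alpha)$ if
$S\to\infty$.

3. If $\sigma=\sigma_0$, then $J(u)=u$. In general, for $0<u<1/2$ we have
$J(u)<1/2$, and $J(u)-u$ has the sign of $\sigma_0-\sigma$. Together with
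\eqref{eq:diff}, this proves part 3.

For fixed finite $S$, the case $\sigma=\sigma_0$ gives $EJ(B_S)=EB_S\le\alpha$.
Suppose instead that $\sigma>\sigma_0$ and $\alpha<1/2$, and put
$d=\lfloor\alpha S\rfloor<S/2$. The density of $B_S$ is proportional to
$u^{d-1}(1-u)^{S-d-1}$, so it is larger at $u<1/2$ than at $1-u$. The function
$J(u)-u$ is odd about $1/2$ and negative on $(0,1/2)$. Hence
$EJ(B_S)\le EB_S\le\alpha$. \qed

\end{document}
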